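# Cores and invariant measures of Piecewise Deterministic Markov Processes with forced jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus, Guillin and Monmarché proved that a smoothly and compactly approximable Piecewise Deterministic Markov Process (PDMP) on a manifold without boundary is Feller, that $C^1_c$ is a core for its generator, and that invariance can be tested on this core. We extend these results to processes which are forced to jump at a boundary. First, under a finite propagation condition, smooth functions satisfying the boundary condition form a core for the uniform norm. Second, for processes which need not be Feller, one integrability condition gives the invariance criterion and a core in $L^p$. Finally, for velocity jump processes in a domain, with any smooth reflection law, we obtain a core in $L^p$ for $p\le2$ when the boundary has edges, and for $p<3$ when it is smooth and the velocities are uniform on the sphere. Both ranges are optimal.

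## 1. Introduction

A PDMP follows a deterministic flow between random jumps. In the definition of Davis [8], there are two kinds of jumps. Spontaneous jumps occur at a rate $\lambda$ with a kernel $Q$. Forced jumps occur, with a kernel $H$, when the flow reaches the exit boundary $\Gamma$. The latter describe walls in kinetic theory, and PDMP Monte Carlo methods use them for constrained or discontinuous targets [3, 6]. If $D$ denotes differentiation along the flow, the generator and its boundary condition are

$$\mathcal Af=Df+\lambda(Qf-f),\qquad f=Hf\ \text{ on }\Gamma. \tag{1}$$

To check that a measure is invariant, or to run a hypocoercivity argument [1, 2], one would like to use (1) on smooth functions only. This is justified when they form a core.

Durmus, Guillin and Monmarché [10, Theorem 21 and Corollary 22] obtained such a core when there is no boundary. Holderrieth [15] treated Lipschitz vector fields with non-expansive jump maps. Cores in $L^2$ are derived in [1], and in infinite dimension in [9]. None of these works allows forced jumps.

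With forced jumps, stationary and marginal laws have been characterized through an additional unknown measure on $\Gamma$; see [8, Section 34] and [7, 16]. The evolution of densities is studied in [13]. The closest work is that of Chevallier, Power, Wang and Fearnhead [6], who prove invariance for samplers of piecewise smooth densities and explicitly leave the core property aside. We know of no general result on smooth cores in this setting. The difficulty comes from corners and tangential trajectories, near which the time between forced jumps tends to zero and the Feller property may fail.

The paper is organized as follows. Section 2 defines the processes and the test functions. Section 3 shows that an equation tested on smooth functions also holds for functions which are regular only along the flow. Section 4 contains the two general results. Theorem 7 gives the Feller property and a core for the uniform norm, and contains [10, Theorem 21]. Theorem 10 gives the invariance criterion and cores in $L^p$, and contains [10, Corollary 22] for probability measures. The contribution of both theorems is the case $\Gamma\neq\emptyset$.

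Section 5 treats velocity jump processes in a domain (Theorem 12). For the Bouncy Particle Sampler (BPS) with specular reflection, we also determine the smooth bounded domains in which the uniform core property holds; they are necessarily convex. Section 6 shows that the exponents $2$ and $3$ of Theorem 12 cannot be improved.

Several ideas are classical. Deriving cores from finite propagation goes back to Chernoff [5], and lifting a boundary condition to the interior is standard in boundary perturbation theory [11]. Chord lengths govern the trace theorems of Cessenat [4]. The gliding rays of Section 5 are those of Melrose and Sjöstrand [17].

### Notation and conventions

Functions and kernels are Borel. Measures may be signed, $\nu(f)$ is the integral of $f$, and $\|\nu\|$ is the total mass of $|\nu|$. A Radon measure is only required to be finite on compact sets. The conjugate exponent of $p\in[1,\infty)$ is $q$. If a closed operator $A$ has $\alpha$ in its resolvent set, a subspace $\mathcal C$ of its domain is a core if and only if $(\alpha-A)\mathcal C$ is dense.

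## 2. PDMPs with forced jumps

### Definitions

Fix $k\in\{1,2,\dots,\infty\}$. Let $\mathsf N$ be a smooth manifold without boundary and $\varphi:\mathbb R\times\mathsf N\to\mathsf N$ a $C^k$ flow. Set $Df=\partial_t(f\circ\varphi_t)|_{t=0}$.

The state space $\mathsf M\subset\mathsf N$ is a smooth embedded submanifold with boundary, of the same dimension, such that the flow is transverse to $\partial\mathsf M$. Write $\partial\mathsf M=\Gamma\sqcup\Gamma_-$, where the flow exits through $\Gamma$ and enters through $\Gamma_-$. We do not assume that $\mathsf M$ is closed in $\mathsf N$: corners and tangency points are simply left out. Topological notions are relative to $\mathsf M$. We fix compact sets $\mathsf K_n\subset\operatorname{int}\mathsf K_{n+1}$ with union $\mathsf M$, empty for $n\le0$.

For $x\in\mathsf M$, let $I_x$ be the component of $\{t:\varphi_t(x)\in\mathsf M\}$ containing $0$. It is a non-degenerate interval, and its image under $t\mapsto\varphi_t(x)$ is the *segment* of $x$. The segments which run into an omitted point form the set

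$$\mathsf S=\{x\in\mathsf M: I_x\text{ is not closed in }\mathbb R\}.$$

Each set $\{x:t\in I_x\}$ is $\sigma$-compact. Hence the endpoints of $I_x$ are Borel functions of $x$, and $\mathsf S$ is Borel.

Let $\lambda:\mathsf M\to\mathbb R_+$ be locally bounded, $Q$ a Markov kernel on $\mathsf M$, and $H$ a Markov kernel from $\Gamma$ to $\mathsf M$. The following is assumed throughout.

**A1.** $H$ maps $C^k_c(\mathsf M)$ into $C^k(\Gamma)$. There is a closed set $\mathsf F$, disjoint from $\Gamma$, such that $H(z,\mathsf F)=1$ for all $z\in\Gamma$.

The process $(X_t)_{t\ge0}$ follows the flow and jumps at rate $\lambda$ according to $Q$. Whenever it is on $\Gamma$, it jumps at once according to $H$. We take its right-continuous version. It is killed if the flow carries it to a point outside $\mathsf M$, or when its jump times accumulate. It is *non-explosive* if, from every starting point, it is almost surely never killed.

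Let $(P_t)_{t\ge0}$ be its sub-Markov semigroup. Set

$$R_\alpha=\int_0^\infty e^{-\alpha t}P_t\,dt,\qquad Jf=\lambda(Qf-f),\qquad \mathcal A=D+J.$$

A probability measure $\mu$ is invariant if $\mu P_t=\mu$ for all $t$. The process started from $\mu$ is then never killed.

### Test functions

**Definition 1.** A *collar* is a $C^k$ function $\delta:\Gamma\to(0,1]$ such that $-\delta(z)\in I_z$ for all $z$, and such that

$$\Psi:\Gamma\times[0,1]\to\mathsf M,\qquad \Psi(z,s)=\varphi_{-s\delta(z)}(z),$$

is a proper map whose image avoids $\mathsf F$. Its *rate* $\beta$ equals $1/\delta(z)$ at $\Psi(z,s)$ and vanishes outside the image of $\Psi$.

Collars exist. Indeed, backward arcs of some length $\delta_n\in(0,1]$ issued from the compact set $(\Gamma\cap\mathsf K_{n+1})\setminus\operatorname{int}\mathsf K_n$ stay in $\mathsf M\setminus(\mathsf F\cup\mathsf K_{n-1})$. Any smooth positive function which is at most $\delta_n$ on the $n$-th of these sets is a collar.

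Fix a collar. Its rate will play for forced jumps the role that $\lambda$ plays for spontaneous ones. The map $\Psi$ is injective and, by transversality, is a $C^k$ diffeomorphism from $\Gamma\times[0,1)$ onto an open set. Take a smooth $\zeta:[0,1]\to[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. For $h:\Gamma\to\mathbb R$, define $Eh(\Psi(z,s))=h(z)\zeta(s)$, and $Eh=0$ elsewhere. Then

$$Eh|_\Gamma=h,\qquad HEh=0,\qquad |DEh|\le\|\zeta'\|_\infty\|h\|_\infty\,\beta. \tag{2}$$

Since $\Psi$ is proper, $Eh$ is $C^k$ whenever $h$ is.

For a compact set $\mathsf K$, let $\Gamma_{\mathsf K}=\{z\in\Gamma:H(z,\mathsf K)>0\}$. We call $H$ *proper* if all these sets are relatively compact.

**Definition 2.** The space $\mathcal T$ consists of the bounded $f\in C^k(\mathsf M)$ such that

1. $f=Hf$ on $\Gamma$;
2. $Df/(1+\beta)$ is bounded;
3. $f$ vanishes outside $\mathsf K\cup\Psi(\Gamma_{\mathsf K}\times[0,1])$ for some compact set $\mathsf K$.

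If $H$ is proper, this reduces to

$$\mathcal T=\{f\in C^k_c(\mathsf M): f=Hf\text{ on }\Gamma\},$$

whatever the collar. The general definition also accommodates kernels such as diffuse reflection. By (2),

$$f+E(Hf-f|_\Gamma)\in\mathcal T\qquad\text{for all }f\in C^k_c(\mathsf M). \tag{3}$$

### Examples

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be open, and let $\Sigma_0\subset\partial\Omega$ be a closed set of *edges*. Near each point of $\Sigma=\partial\Omega\setminus\Sigma_0$, we assume that $\Omega$ is one side of a smooth hypersurface, with outer unit normal $\mathbf n$. We also assume that, inside each ball, the $\varepsilon$-neighbourhood of $\Sigma_0$ has volume $O(\varepsilon^2)$. Smooth domains and polytopes satisfy these conditions.

Let $\mathsf Y$ be a compact submanifold without boundary of $\mathbb R^d$, possibly finite, contained in the closed unit ball. Let $\mu_{\rm v}$ be a probability measure on $\mathsf Y$. Take $k=\infty$, $\varphi_t(x,y)=(x+ty,y)$, and

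$$\mathsf M=(\Omega\times\mathsf Y)\cup\{(x,y)\in\Sigma\times\mathsf Y:\langle y,\mathbf n(x)\rangle\ne0\}.$$

The PDMP is a *velocity jump process in $\Omega$* if $Q$ and $H$ leave the position $x$ unchanged and A1 holds with $\mathsf F=\Gamma_-$.

Choose a smooth $\varrho:\Sigma\to(0,1]$ with $\varrho\le\operatorname{dist}(\cdot,\Sigma_0)/2$, such that the open ball of centre $x-\varrho(x)\mathbf n(x)$ and radius $\varrho(x)$ lies in $\Omega$. We use the collar

$$\delta(x,y)=\varrho(x)\langle y,\mathbf n(x)\rangle. \tag{4}$$

For $0<t\le\delta(x,y)$, the point $x-ty$ lies in that ball. To see that $\Psi$ is proper, suppose that $\Psi((x_j,y_j),s_j)$ converges in $\mathsf M$. A subsequence of $(x_j,y_j)$ converges in $\partial\Omega\times\mathsf Y$. If its limit were an edge or tangency point, then $\delta(x_j,y_j)\to0$ and the two limits would coincide, which is impossible. The limit therefore lies in $\Gamma$.

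We call $H$ *flux preserving* if, for all $x\in\Sigma$ and bounded $f$,

$$\int\langle y,\mathbf n(x)\rangle_+Hf(x,y)\,\mu_{\rm v}(dy)=\int\langle y,\mathbf n(x)\rangle_-f(x,y)\,\mu_{\rm v}(dy).$$

**Example – Bouncy Particle Sampler.** Let $\mu_{\rm v}$ be uniform on the unit sphere $\mathsf Y$. Let $U\in C^1(\bar\Omega)$ satisfy $\int_\Omega e^{-U}=1$, and let $\lambda_{\rm c}\ge0$. In $\Omega\times\mathsf Y$, set

$$Jf(x,y)=\langle y,\nabla U(x)\rangle_+\{f(x,\mathrm R(x,y))-f(x,y)\}+\lambda_{\rm c}\{\mu_{\rm v}(f(x,\cdot))-f(x,y)\},$$

where $\mathrm R(x,y)$ is the reflection of $y$ in $\nabla U(x)^\perp$. We put $\lambda=0$ on $\partial\mathsf M$, where the process spends no time. The kernel $H$ is any flux preserving kernel satisfying A1, for instance specular reflection, diffuse reflection with the cosine law, or a mixture of the two.

## 3. Generator

We start with a form of Dynkin's formula; compare [8, Theorem 26.14].

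**Lemma 3.** *Let $f\in C^1(\mathsf M)$ be bounded, with $f=Hf$ on $\Gamma$. Suppose that the process started at $x$ is almost surely never killed and that $\int_0^tP_s|\mathcal Af|(x)\,ds<\infty$. Then*

$$P_tf(x)-f(x)=\int_0^tP_s\mathcal Af(x)\,ds.$$

*Proof.* Let $T_n$ be the $n$-th jump time. The quantity $f(X_{t\wedge T_n})-f(x)-\int_0^{t\wedge T_n}Df(X_s)\,ds$ is the sum of the increments of $f$ at the jumps. A forced increment has conditional mean $Hf-f=0$. The sum of the spontaneous increments has the same mean as $\int_0^{t\wedge T_n}Jf(X_s)\,ds$, which is integrable because $\mathbb E\int_0^{T_n}\lambda(X_s)\,ds\le n$. Take expectations and let $n\to\infty$ by dominated convergence. ∎

Let $\mathcal D$ be the space of bounded functions $f$ for which there is a locally bounded $g$ with

$$f(\varphi_t(x))-f(x)=\int_0^tg(\varphi_s(x))\,ds\qquad(x\in\mathsf M,\ t\in I_x).$$

Any such $g$ is called a *flow derivative* of $f$ and is denoted by $Df$.

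**Lemma 4.** *Let $g$ be bounded, $\alpha>0$ and $f=R_\alpha g$. Then $f=Hf$ on $\Gamma$, and $f\in\mathcal D$ with flow derivative $\alpha f-g-Jf$.*

*Proof.* The boundary condition holds by construction. Let $t\in I_x$ be positive, and set $a(s)=\int_0^s(\alpha+\lambda(\varphi_u(x)))\,du$. The Markov property at the minimum of $t$ and the first jump time gives

$$f(x)=\int_0^te^{-a(s)}(g+\lambda Qf)(\varphi_s(x))\,ds+e^{-a(t)}f(\varphi_t(x)).$$

The boundary condition makes this valid also when $\varphi_t(x)\in\Gamma$. Solve for $f(\varphi_t(x))$, which is thus absolutely continuous in $t$, and differentiate. ∎

The next lemma removes the need for regularity across the flow lines.

**Lemma 5.** *Let $\nu$ be a finite measure and $\xi$ a Radon measure on $\mathsf M$, with $\nu(Df)=\xi(f)$ for all $f\in C^k_c(\mathsf M)$. Then this identity holds for every compactly supported $f\in\mathcal D$ and every flow derivative $Df\in L^1(|\nu|)$.*

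*Proof.* Both $h\mapsto\nu(DEh)$ and $h\mapsto\xi(Eh)$ are Radon measures on $\Gamma$. They agree on $C^k_c(\Gamma)$, hence on all bounded compactly supported $h$. Subtracting $E(f|_\Gamma)$, we may therefore assume that $f=0$ on $\Gamma$.

Let $\chi\in C^k_c(\mathsf M)$ equal $1$ near $\operatorname{supp}f$. Regard $\nu'=\chi\nu$ and $\xi'=\chi\xi-(D\chi)\nu$ as finite measures on $\mathsf N$. Then $\nu'(Du)=\xi'(u)$ for all $u\in C^k(\mathsf N)$. Taking $u=\int_0^tw\circ\varphi_s\,ds$ with $w\in C^k_c(\mathsf N)$ gives

$$\nu'(w\circ\varphi_t-w)=\int_0^t\xi'(w\circ\varphi_s)\,ds. \tag{5}$$

Both sides are finite measures in $w$, so (5) holds for every bounded Borel $w$. In particular, $\nu'(w\circ\varphi_t)\to\nu'(w)$ as $t\downarrow0$ for every such $w$.

By transversality and compactness, there are $t_0>0$ and a compact set $\mathsf K\subset\mathsf M$ with the following property. During $[0,t_0]$, an orbit issued from $\operatorname{supp}\chi$ stays in $\mathsf K$ until it possibly exits through $\Gamma$, and does not return to $\mathsf M$. Extend $f$ and $g=\mathbf 1_{\mathsf K}Df$ by zero to $\mathsf N$. Since $f=0$ on $\Gamma$,

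$$f\circ\varphi_t-f=\int_0^tg\circ\varphi_s\,ds\quad\text{on }\operatorname{supp}\chi,\qquad 0\le t\le t_0.$$

Take $w=f$ in (5), divide by $t$ and let $t\downarrow0$. The left side tends to $\nu'(g)=\nu(\chi Df)$, and the right side tends to $\xi'(f)=\xi(f)$. Finally let $\chi\uparrow1$. ∎

We can now recover a boundary measure from an equation tested only on $\mathcal T$.

**Proposition 6.** *Let $\nu$ be a finite measure and $\xi$ a Radon measure. Assume either that $H$ is proper, or that $\xi$ is finite and $\beta\in L^1(|\nu|)$. Suppose that $\nu(Df)=\xi(f)$ for all $f\in\mathcal T$. Then there is a Radon measure $\sigma$ on $\Gamma$, finite in the second case, such that*

$$\nu(Df)=\xi(f)+\sigma(f-Hf) \tag{6}$$

*for every compactly supported $f\in\mathcal D$ with $Df\in L^1(|\nu|)$.*

*Proof.* Define $\sigma(h)=\nu(DEh)-\xi(Eh)$. In the first case, $\sigma$ and $\sigma H$ are Radon measures. In the second case they are finite, by (2). Applying the hypothesis to the function (3) gives (6) for $f\in C^k_c(\mathsf M)$. Lemma 5, applied to $\nu$ and $\xi+\sigma-\sigma H$, concludes. ∎

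## 4. Core and invariant distributions

### The uniform norm

A *reference mechanism* is a locally bounded rate $\lambda^\circ$ with a Markov kernel $Q^\circ$, whose jump operator $J^\circ$ satisfies

$$\|Jf-J^\circ f\|_\infty\le c\|f\|_\infty$$

for some $c<\infty$ and all bounded $f$. Let $(P^\circ_t)$ be the semigroup with these spontaneous jumps and with the same flow and forced jumps.

Let $\mathsf W_T$ be the union of the open sets $\mathsf U$ for which

$$\{x:P^\circ_t(x,\mathsf U)>0\text{ for some }t\in[0,T]\}$$

is relatively compact, and set $\mathsf W=\bigcap_{T\in\mathbb N}\mathsf W_T$.

**A2.** $Jf\in C_0(\mathsf M)$ for all $f\in C_c(\mathsf M)$.

**A3.** There is a reference mechanism for which $\mathsf W=\mathsf M$.

Write $C_H=\{f\in C_0(\mathsf M):f=Hf\text{ on }\Gamma\}$.

**Theorem 7.** *Assume A1–A3 and that the process is non-explosive. Then $H$ is proper and the following hold.*

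*(a) $(P_t)$ is a strongly continuous semigroup on $C_H$.*

*(b) $(R_\alpha)$ is the resolvent of a closed operator $\bar{\mathcal A}$ on $C_0(\mathsf M)$, which extends $(\mathcal A,\mathcal T)$ and has $\mathcal T$ as a core. The generator of the semigroup in (a) is its restriction to $\{f:\bar{\mathcal A}f\in C_H\}$.*

*(c) A probability measure $\mu$ is invariant if and only if $\mu(\mathcal Af)=0$ for all $f\in\mathcal T$.*

*In particular, if $\Gamma=\emptyset$, the semigroup is Feller and $C^k_c(\mathsf M)$ is a core for its generator.*

**Remark 8.** Theorem 7 contains [10, Theorem 21]. In that result $\mathsf M=\mathsf N$, and the flow extends to a $C^1$ flow for all real times. Approximability provides, for every $\varepsilon>0$, a reference mechanism with $c\le2\varepsilon$. For this mechanism, $\lambda^\circ$ and $\lambda^\circ Q^\circ f$ are continuous when $f\in C_c$, and the process travels a bounded distance in bounded time. This gives A3.

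To check A2, let $f\in C_c$, and take $0\le g\in C_c$ positive on $\operatorname{supp}f$. The function $u=\int_0^1e^{-t}P^\circ_tg\,dt$ has compact support and is positive on $\operatorname{supp}f$. By Lemma 4, outside a compact set, $\lambda^\circ Q^\circ u$ vanishes almost everywhere along each orbit. The continuous function $\lambda^\circ Q^\circ f$ therefore vanishes there. Thus $J^\circ f\in C_c$, and letting $\varepsilon\to0$ gives A2.

The proof of Theorem 7 rests on a uniqueness statement, which is used again in Section 5.

**Proposition 9.** *Assume that $H$ is proper and that $\lambda Q(\cdot,\mathsf K)$ is bounded for every compact set $\mathsf K$. Fix a reference mechanism and $\alpha>c$. If a finite measure $\nu$ is carried by $\mathsf W$ and vanishes on $(\alpha-\mathcal A)\mathcal T$, then $\nu=0$.*

*Proof.* Proposition 6 applies with the Radon measure $\xi=\alpha\nu-\nu J$. Let $g\in C_c(\mathsf W_T)$ satisfy $|g|\le1$, and set

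$$f=\int_0^Te^{-\alpha t}P^\circ_tg\,dt=R^\circ_\alpha(g-e^{-\alpha T}P^\circ_Tg).$$

This function has compact support. By Lemma 4, it satisfies the boundary condition and has the bounded flow derivative $\alpha f-g+e^{-\alpha T}P^\circ_Tg-J^\circ f$. Hence (6) reads

$$\nu(g)=e^{-\alpha T}\nu(P^\circ_Tg)+\nu(Jf-J^\circ f).$$

Since $\nu$ is carried by the open set $\mathsf W_T$, taking the supremum over $g$ gives $\|\nu\|\le(e^{-\alpha T}+c/\alpha)\|\nu\|$. Let $T\to\infty$. ∎

*Proof of Theorem 7.* Since $P^\circ_0(z,\cdot)=H(z,\cdot)$ on $\Gamma$, A3 implies that $H$ is proper. By A2, $\mathcal A\mathcal T\subset C_0(\mathsf M)$, and $\lambda Qf=Jf+\lambda f$ is bounded for $f\in C_c$. Proposition 9 and the Hahn–Banach theorem show that $(\alpha-\mathcal A)\mathcal T$ is dense in $C_0(\mathsf M)$ for $\alpha>c$.

Lemma 3 gives $R_\alpha(\alpha-\mathcal A)f=f$ for $f\in\mathcal T$. Therefore $R_\alpha C_0(\mathsf M)\subset C_H$ for $\alpha>c$, and then for all $\alpha>0$ by the resolvent identity. If $g\in C_0(\mathsf M)$ and $R_\alpha g=0$, Lemma 4 shows that $-g$ is a flow derivative of $0$, so $g=0$. Thus $\bar{\mathcal A}=\alpha-R_\alpha^{-1}$ is well defined, closed and independent of $\alpha$, and $\mathcal T$ is a core for it.

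For $f\in\mathcal T$, Lemma 3 shows that $t\mapsto P_tf$ is Lipschitz for the uniform norm and starts at $f$. Its Laplace transform takes values in $C_H$. Uniqueness of Laplace transforms, in the quotient of the bounded functions by $C_H$, gives $P_tf\in C_H$.

If $f\in C_H$ is within $\varepsilon$ of $f_0\in C^k_c$, then (3) applied to $f_0$ gives an element of $\mathcal T$ within $3\varepsilon$ of $f$. So $\mathcal T$ is dense in $C_H$, which proves (a). The generator on $C_H$ has resolvent $R_\alpha|_{C_H}$, which completes (b).

Finally, by (b), $\mu$ vanishes on $\mathcal A\mathcal T$ if and only if $\alpha\mu R_\alpha=\mu$ for all $\alpha$. Since paths are right-continuous, this is equivalent to invariance. ∎

### The $L^p$ norms

If $\mu$ is an invariant probability measure, then $\mu(\Gamma)=0$ and $(P_t)$ is a contraction semigroup on $L^p(\mu)$. It is strongly continuous because paths are right-continuous. Denote its generator by $\bar{\mathcal A}_p$.

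The next result requires neither A2 nor A3, and does not assume non-explosion.

**Theorem 10.** *Assume A1. Let $\mu$ be a probability measure with $\mu(\mathsf S)=0$ and $\lambda+\beta\in L^p(\mu)$, where $p\in[1,\infty)$. Then $\mu$ is invariant if and only if*

$$\mu(\mathcal Af)=0\qquad\text{for all }f\in\mathcal T. \tag{7}$$

*In that case $\bar{\mathcal A}_p$ extends $(\mathcal A,\mathcal T)$, and $\mathcal T$ is a core for it.*

The condition on $\mathsf S$ cannot be dropped: consider translation on $\mathsf M=(0,1)$ with Lebesgue measure. We again start with a uniqueness statement.

**Proposition 11.** *Let $\alpha>0$, and let $\nu,\eta$ be finite measures with $|\nu|(\mathsf S)=0$ and $\lambda+\beta\in L^1(|\nu|)$. If $\nu(\alpha f-\mathcal Af)=\eta(f)$ for all $f\in\mathcal T$, then $\nu=\eta R_\alpha$.*

*Proof.* Apply Proposition 6 with the finite measure $\xi=\alpha\nu-\nu J-\eta$. The measure $\tilde\xi=\xi+\sigma-\sigma H$ is finite. Since $\mathsf S$ is a union of segments, we may use $\mathbf 1_{\mathsf S}w$ in (6) for any $w\in C^k_c$. This gives $\tilde\xi(\mathbf 1_{\mathsf S}w)=\nu(\mathbf 1_{\mathsf S}Dw)=0$, so $|\tilde\xi|(\mathsf S)=0$.

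We next remove the restriction on supports in (6). Set

$$\tau_n(x)=\inf\{|t|:t\in I_x,\ \varphi_t(x)\notin\mathsf K_n\},\qquad \chi_n=\mathbf 1_{\mathsf M\setminus\mathsf S}\,(1\wedge\tau_n).$$

The infimum can be taken over rational $t$, so $\chi_n$ is Borel. It vanishes outside $\mathsf K_n$ and is $1$-Lipschitz along segments. A flow derivative is given by $\limsup_m m(\chi_n\circ\varphi_{1/m}-\chi_n)$ off $\Gamma$ and by $0$ on $\Gamma$. It is bounded by $1$.

If $x\notin\mathsf S$, the arc $\{\varphi_t(x):t\in I_x,\ |t|\le2\}$ is compact in $\mathsf M$. Hence $\chi_n(x)=1$ and $D\chi_n(x)=0$ for large $n$. Applying (6) to $\chi_nf$ and using dominated convergence, we obtain

$$\nu(Df)=\tilde\xi(f)\qquad\text{for all }f\in\mathcal D\text{ with }Df\in L^1(|\nu|).$$

Take $f=R_\alpha g$ with $g$ bounded. By Lemma 4, $|Df|\le C(1+\lambda)$ and $\tilde\xi(f)=\xi(f)$. Therefore

$$\nu(\alpha f-g-Jf)=\nu(\alpha f-Jf)-\eta(f),$$

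that is, $\nu(g)=\eta(R_\alpha g)$. ∎

*Proof of Theorem 10.* We have $\mathcal A\mathcal T\subset L^p(\mu)$. If (7) holds, Proposition 11 with $\nu=\mu$ and $\eta=\alpha\mu$ gives $\mu=\alpha\mu R_\alpha$ for all $\alpha$. So $\mu$ is invariant.

Conversely, let $\mu$ be invariant and $f\in\mathcal T$. Lemma 3 applies at $\mu$-almost every point. It shows that $f$ is in the domain of $\bar{\mathcal A}_p$, with $\bar{\mathcal A}_pf=\mathcal Af$, and (7) follows.

Suppose that $g\in L^q(\mu)$ annihilates $(1-\mathcal A)\mathcal T$. By Hölder's inequality, $\nu=g\mu$ satisfies the hypotheses of Proposition 11 with $\alpha=1$ and $\eta=0$. Thus $g=0$, and $\mathcal T$ is a core. ∎

## 5. Velocity jump processes in a domain

We return to the examples of Section 2, with the collar (4).

**Theorem 12.** *Consider a velocity jump process in $\Omega$. Let $\mu=\pi\otimes\mu_{\rm v}$, where $\pi$ is a probability measure on $\Omega$ with a density bounded on bounded sets. Assume one of the following:*

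*(a) $1\le p\le2$;*

*(b) $1\le p<3$, $\Sigma_0=\emptyset$, and $\mu_{\rm v}$ is uniform on the unit sphere.*

*Assume also that $\lambda\in L^p(K\times\mathsf Y,\mu)$ for every compact $K\subset\mathbb R^d\setminus\Sigma_0$. Then $\mu$ is invariant if and only if (7) holds. In that case $\mathcal T$ is a core for $\bar{\mathcal A}_p$.*

*Proof.* We first check that $\mu(\mathsf S)=0$. Points with $y=0$ are not in $\mathsf S$. For $y\ne0$, if $(x,y)\in\mathsf S$, then the line $x+\mathbb Ry$ meets $\Sigma_0$ or is tangent to $\Sigma$. A bounded part of $\Sigma_0$ is covered by $O(\varepsilon^{2-d})$ balls of radius $\varepsilon$, so its projection on $y^\perp$ is negligible. The projection of the tangency points is negligible by Sard's theorem. Fubini's theorem gives the claim.

Next, let $K\subset\mathbb R^d\setminus\Sigma_0$ be compact. The set $K'=\{x\in\Sigma:\operatorname{dist}(x,K)\le\varrho(x)\}$ is compact, and $(x,t)\mapsto x-ty$ has Jacobian $|\langle y,\mathbf n(x)\rangle|$. Writing $dS$ for surface measure, we get

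$$\int_{K\times\mathsf Y}\beta^p\,d\mu\le C\int_{K'}\varrho(x)^{1-p}\int_{\langle y,\mathbf n(x)\rangle>0}\langle y,\mathbf n(x)\rangle^{2-p}\,\mu_{\rm v}(dy)\,dS(x).$$

This is finite in case (a). It is also finite in case (b), since $\langle y,\mathbf n\rangle$ then has a bounded density near $0$. Jumps preserve the position, so for $f\in\mathcal T$ both $f$ and $\mathcal Af$ vanish outside some such $K\times\mathsf Y$. Hence $\mathcal A\mathcal T\subset L^p(\mu)$.

There are functions $\chi_j\in C_c^\infty(\mathbb R^d\setminus\Sigma_0)$, with values in $[0,1]$, such that

$$\chi_j\to1\ \text{ in }\pi\text{-measure},\qquad\|\nabla\chi_j\|_{L^p(\pi)}\to0.$$

If $\Sigma_0=\emptyset$, dilate a fixed bump function. Otherwise $p\le2$, and we multiply the dilated bump by a mollification of

$$1\wedge\left(\frac{\log(\operatorname{dist}(\cdot,\Sigma_0)/\varepsilon^2)}{\log(1/\varepsilon)}\right)_+.$$

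Summing over dyadic values of the distance shows that the squared gradient of this function has integral $O(1/\log(1/\varepsilon))$ on each ball. It suffices to choose $\varepsilon$ small after the dilation.

Now let $\nu=g\mu$ with $g\in L^q(\mu)$, let $\eta$ be a multiple of $\mu$, and suppose that $\nu(\alpha f-\mathcal Af)=\eta(f)$ on $\mathcal T$. Multiplication by $\chi_j$ preserves $\mathcal T$, and $\mathcal A(\chi_jf)=\chi_j\mathcal Af+fD\chi_j$. Proposition 11 therefore applies to $\chi_j\nu$ and gives

$$\chi_j\nu=\bigl(\chi_j\eta+(D\chi_j)\nu\bigr)R_\alpha.$$

By Hölder's inequality, $\|(D\chi_j)\nu\|\to0$, so $\nu=\eta R_\alpha$. The proof of Theorem 10 used only this implication and the inclusion $\mathcal A\mathcal T\subset L^p(\mu)$, so it applies here. ∎

**Remark 13.** The proof is unchanged if $\mathsf N$ consists of finitely many copies of $\mathbb R^d\times\mathsf Y$, each with its own domain, and $H$ may change the copy but not the position. One takes for $\Sigma_0$ the union of all edges. This covers samplers for piecewise smooth densities of the type studied in [6], with bounded velocities, whenever the interface kernel satisfies A1.

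**Example – Bouncy Particle Sampler.** Let $\pi=e^{-U}dx$. Integration along segments gives, for $f\in\mathcal T$,

$$\mu(Df)=\mu(f\langle y,\nabla U\rangle)+\int_\Sigma e^{-U}\int_{\mathsf Y}f\,\langle y,\mathbf n\rangle\,d\mu_{\rm v}\,dS. \tag{8}$$

The last term vanishes because $f=Hf$ on $\Gamma$ and $H$ is flux preserving. The change of variable $y\mapsto\mathrm R(x,y)$ gives $\mu(Jf)=-\mu(f\langle y,\nabla U\rangle)$. Thus $\mu$ is invariant and $\mathcal T$ is a core in $L^2(\mu)$. If there are no edges, it is a core in $L^p(\mu)$ for every $p<3$.

More can be said for specular reflection, $y\mapsto y-2\langle y,\mathbf n\rangle\mathbf n$. Let $\Omega$ be bounded, connected and smooth. Put $\bar{\mathsf M}=\bar\Omega\times\mathsf Y$, so that $\mathsf Z=\bar{\mathsf M}\setminus\mathsf M$ is the unit tangent bundle of $\Sigma$. Let $\bar{\mathcal T}$ be the space of functions in $C^\infty(\bar{\mathsf M})$ satisfying the boundary condition. The formula for $J$ defines a bounded operator on $C(\bar{\mathsf M})$.

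The process with $\lambda=0$ is the billiard. We call it *complete* if it is non-explosive, that is, if no trajectory in $\mathsf M$ becomes tangent to $\Sigma$ or has infinitely many reflections in finite time.

**Proposition 14.** *For the BPS with specular reflection in such a domain:*

*(a) $\mathcal T$ is a core in $L^p(\mu)$ for every $p<\infty$;*

*(b) for $\alpha>2\|J\|$, the space $(\alpha-\mathcal A)\bar{\mathcal T}$ is dense in $C(\bar{\mathsf M})$ if and only if the billiard is complete.*

Completeness forces $\Omega$ to be convex. Otherwise the second fundamental form is negative in some direction, and the corresponding tangent line is locally a trajectory ending in $\mathsf Z$. Completeness holds when the second fundamental form is positive definite [12, 14]. The uniform core property thus holds in a ball and fails in every non-convex domain of this class.

*Proof.* Take $\lambda^\circ=0$ as reference mechanism. A point whose backward billiard trajectory exists for all times belongs to $\mathsf W$. Indeed, over a bounded time this trajectory has finitely many reflections, all transverse, so nearby backward trajectories stay in a compact subset of $\mathsf M$.

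(a) Theorem 12, applied with constant $U$ and $\lambda=0$, shows that almost no billiard trajectory is killed. Reversing velocities gives $\mu(\mathsf W)=1$. Now apply Proposition 9 to $\nu=g\mu$ with $g\in L^q(\mu)$.

(b) Call a path $z$ in $\bar{\mathsf M}$ a *ray* if $f(z(t))-f(z(0))=\int_0^tDf(z(s))\,ds$ for all $f\in\bar{\mathcal T}$. Billiard trajectories are rays. So are the geodesics of $\Sigma$, lifted to $\mathsf Z$: their acceleration is normal, and the boundary condition gives $\langle\mathbf n,\nabla_yf\rangle=0$ on $\mathsf Z$.

Extend $\mathbf n$ smoothly to $\mathbb R^d$. The function $\langle y,\mathbf n\rangle^2$ and the components of $x$ and of $y-\langle y,\mathbf n\rangle\mathbf n$ belong to $\bar{\mathcal T}$. They are Lipschitz along a billiard trajectory, so they converge at a finite killing time. The limiting position lies on $\Sigma$ and the limiting normal velocity is zero, since otherwise there would be no killing. The trajectory therefore converges to a point of $\mathsf Z$, from which we continue it by a geodesic.

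Every point thus starts a ray defined on $\mathbb R_+$. Along any such ray,

$$f(z(0))=\int_0^\infty e^{-\alpha t}(\alpha-D)f(z(t))\,dt. \tag{9}$$

It follows that $\|(\alpha-D)f\|_\infty$ and $\|(\alpha-\mathcal A)f\|_\infty$ are both at least $(\alpha-\|J\|)\|f\|_\infty$. If one of these two operators has dense range and $\nu$ annihilates the range of the other, then $\|\nu\|\le\|J\|(\alpha-\|J\|)^{-1}\|\nu\|$, so $\nu=0$. We may therefore assume that $J=0$.

Suppose that the billiard is not complete. Reversing a killed trajectory gives a ray which starts in $\mathsf Z$ and enters $\mathsf M$. The geodesic from the same point is another ray. The difference of their discounted occupation measures is non-zero and, by (9), annihilates $(\alpha-D)\bar{\mathcal T}$.

Suppose that the billiard is complete, so that $\mathsf W=\mathsf M$, and let $\nu$ annihilate $(\alpha-D)\bar{\mathcal T}$. Since $\mathcal T\subset\bar{\mathcal T}$, Proposition 9 gives $\nu|_{\mathsf M}=0$. Every $h\in C^\infty(\mathsf Z)$ is the restriction of an element of $\bar{\mathcal T}$, namely $\tilde h(x,y-\langle y,\mathbf n\rangle\mathbf n)$, where $\tilde h$ is a smooth extension of $h$ to $\mathbb R^{2d}$. Let $G_t$ be the geodesic flow on $\mathsf Z$ and take $h=\int_0^Te^{-\alpha t}w\circ G_t\,dt$ with $w$ smooth. We obtain $\nu(w)=e^{-\alpha T}\nu(w\circ G_T)$. Letting $T\to\infty$ gives $\nu=0$. ∎

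## 6. Optimality of the exponents

In view of Proposition 14(a), one might expect Theorem 12 to hold for all $p$. For random reflections this is false.

**Theorem 15.** *There are velocity jump processes with $\lambda=0$ and a proper, flux preserving kernel $H$, with the following properties. In both cases $\pi$ and $\mu_{\rm v}$ are uniform and $\mu$ is invariant.*

*(a) $\Omega$ is a rhombus, $\mathsf Y=\{\pm e_1,\pm e_2\}$, and $\mathcal T$ is not a core in $L^p(\mu)$ for any $p>2$.*

*(b) $\Omega$ is the unit disc, $\mathsf Y$ is the unit circle, and $\mathcal T$ is not a core in $L^p(\mu)$ for any $p\ge3$. Neither is the larger space of all $f\in C^1(\bar\Omega\times\mathsf Y)$ with $f=Hf$ on $\Gamma$.*

Invariance of $\mu$ follows from (8) with constant $U$ and Theorem 12(a). By Lemma 3, the spaces in the statement lie in the domain of every $\bar{\mathcal A}_p$. We use the following obstruction.

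**Lemma 16.** *Let $\mu$ be invariant and let $\mathcal C$ be a core for $\bar{\mathcal A}_p$. If $g\in L^q(\mu)$ annihilates $\bar{\mathcal A}_p\mathcal C$, then so does $|g|$.*

*Proof.* The function $g$ annihilates the whole range of $\bar{\mathcal A}_p$, so $\nu=g\mu$ satisfies $\nu P_t=\nu$. Then $|\nu|\le|\nu|P_t$, and comparing masses gives equality. Differentiate $|\nu|(P_tf)$ at $t=0$. ∎

*Proof of Theorem 15(a).* Let $\Omega$ have vertices $(0,0)$, $(2,1)$, $(3,3)$ and $(1,2)$. At a boundary point with normal $(\mathbf n_1,\mathbf n_2)$, let $H$ select the velocity $-\operatorname{sign}(\mathbf n_i)e_i$ with probability proportional to $|\mathbf n_i|$. This kernel satisfies A1 and is proper and flux preserving.

Set $w_j=2^{j+2}-3$ for $j\ge-1$. Then

$$w_{j+1}+2w_{j-1}=3w_j,\qquad w_{-1}=-w_0.$$

Define $w$ almost everywhere on $\Sigma$ as follows. At $(2t,t)$ and $(t,2t)$, let $w=w_j$ when $2^{-j-1}<t<2^{-j}$, $j\ge0$. On the other two sides, set $w((3,3)-x)=-w(x)$.

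Let $g$ equal, on each segment, the value of $w$ at its starting point. The set where $|g|=w_j$ lies within distance $C2^{-j}$ of $(0,0)$ or $(3,3)$. It has measure $O(4^{-j})$, so $g\in L^q(\mu)$ for all $q<2$.

Let $T_ix$ be the other end of the chord through $x\in\Sigma$ in direction $e_i$. For $f\in\mathcal T$, both outgoing values of $f$ at $x$ equal $Hf(x)$. Integration along segments gives, with a constant $C>0$,

$$\mu(gDf)=C\int_\Sigma Hf(x)\sum_{i=1}^2|\mathbf n_i|\,\{w(T_ix)-w(x)\}\,dS(x).$$

At $x=(2t,t)$ with $2^{-j-1}<t<2^{-j}$, we have $|\mathbf n_2|=2|\mathbf n_1|$, $w(T_1x)=w_{j+1}$ and $w(T_2x)=w_{j-1}$. For $j=0$, the last identity holds because $T_2x=(3,3)-(2t',t')$ with $t'=3/2-t\in(1/2,1)$. The sum therefore vanishes on this side, and by symmetry on all sides.

For $|w|$, the same sum at $j=0$ equals $4|\mathbf n_1|\ne0$. Hence $\mu(|g|Df)\neq0$ when $f$ is a non-negative bump function of the position near such a point. Lemma 16 concludes. ∎

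*Proof of Theorem 15(b).* The quantity $r=1-(x_1y_2-x_2y_1)\in(0,2)$ is constant on each segment, whose length is $\ell(r)=2\sqrt{r(2-r)}$. Through $(x,r)$, both $\Gamma$ and $\Gamma_-$ are identified with $\Sigma\times(0,2)$. The flux measure is then a multiple of $dS\,dr$.

We arrange the dyadic scales of $r$ as a binary tree, in which the parent of $j\ge2$ is $\hat\jmath=\lfloor j/2\rfloor$. Fix a non-zero $a\in C_c^\infty((1,2))$ with $0\le a\le1$. For $j\ge1$, set $a_j(r)=a(2^jr)$ and $m_j=\int a_j=2^{-j}\int a$. Define

$$\kappa(r,r')=\sum_{j\ge2}\frac{a_j(r)a_{\hat\jmath}(r')+a_{\hat\jmath}(r)a_j(r')}{3m_{\hat\jmath}},\qquad
\Pi u(r)=u(r)+\int\kappa(r,r')\{u(r')-u(r)\}\,dr'.$$

Since $\kappa$ is symmetric and $\int\kappa(r,r')\,dr'\le1$, the kernel $\Pi$ is Markov and preserves $dr$. Let $H$ keep $x$ and update $r$ by $\Pi$. It is flux preserving. Each vertex of the tree has at most three neighbours, so $H$ is proper and satisfies A1.

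Next we build a harmonic function on the tree. Set

$$c_2=1,\qquad c_3=-1,\qquad c_{2j}=c_{2j+1}=c_j/2\quad(j\ge2),$$

and let $w_1=0$ and $w_j=w_{\hat\jmath}+c_j/m_j$. Give the edge $\{j,\hat\jmath\}$ the conductance $C_{j\hat\jmath}=m_j/3$. Then

$$\sum_{i\sim j}C_{ij}(w_i-w_j)=0\qquad\text{for all }j\ge1. \tag{10}$$

Moreover $|c_j|\le4/j$, so $|w_j|\le C\sum_{i\le j}2^i/i\le C'2^j/j$.

Let $w(r)=w_j$ on $(2^{-j},2^{1-j})$, let $w(r)=0$ elsewhere, and put $g=w(r)$ on $\mathsf M$. Then

$$\mu(|g|^{3/2})=C\int_0^2|w|^{3/2}\ell\,dr\le C'\sum_jj^{-3/2}<\infty.$$

Thus $g\in L^q(\mu)$ whenever $p\ge3$.

Let $f\in C^1(\bar\Omega\times\mathsf Y)$ satisfy the boundary condition. Let $u(r)$ be the integral over $\Sigma$ of $f|_{\Gamma_-}(\cdot,r)$, and set $u_j=m_j^{-1}\int a_ju$. For fixed $r$, the exit point of a chord is a rotation of its entrance point. Integrating along chords gives $|\Pi u-u|\le C\ell$ and, up to a positive constant factor,

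$$\mu(gDf)=\int_0^2w\,(\Pi u-u)\,dr=\sum_{j\ge1}w_j\sum_{i\sim j}C_{ij}(u_i-u_j). \tag{11}$$

By (10), the partial sum over $j<2^n$ equals $\sum_{j<2^n}\sum_{i\sim j}C_{ij}(w_ju_i-u_jw_i)$. Edges with both ends below $2^n$ cancel, leaving

$$\frac13\sum_{2^n\le j<2^{n+1}}\bigl\{m_jw_{\hat\jmath}(u_j-u_{\hat\jmath})-c_ju_{\hat\jmath}\bigr\}.$$

The first part tends to zero because $m_j|w_{\hat\jmath}|\le C2^{-j/2}$. In each generation, $\sum c_j=0$ and $\sum|c_j|=2$. Since $u_j$ converges by continuity of $f$, the second part also tends to zero. Hence $\mu(gDf)=0$.

Finally, the correction in (3) does not change values on $\Gamma_-$, so some $f\in\mathcal T$ has $u=a_1$. For this function, (11) with $|w|$ in place of $w$ equals $u_1(C_{12}|w_2|+C_{13}|w_3|)>0$. By Lemma 16, neither space is a core. ∎
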